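\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathbb{D}_{\mathtt{KL}}}
\newcommand{\ZKL}{Z_{\mathtt{KL}}}
\newcommand{\WADD}{\mathcal{L}_{\mathtt{WADD}}}
\newcommand{\wbar}{\overline{w}}

\title{Diffusion Paths Match Every Calibrated Local Score-Based Detector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score-based tests and stopping rules avoid normalizing constants at a cost in power, and recent work recovers some of this power by training a diffusion matrix. In this paper, we ask how much any use of the score near the data can achieve. We construct one untrained statistic that has exact false-alarm control and matches every calibrated detector which reads the score within distance $r$ of typical post-change data. Whenever such a detector raises an alarm at level $\alpha$, our statistic has, with high probability, already accumulated evidence $\log(1/\alpha)-O(1)$ on the same observations. The competitor may use unlimited computation and may be tuned to the two distributions. For $L$-Lipschitz scores, our cost is $e^{O(Lr^2)}$ times a polynomial in the dimension, the Kullback--Leibler divergence, and the competitor's numbers of samples and queries. It depends neither on $\alpha$ nor on any mixing time. We prove that the factor $e^{\Theta(Lr^2)}$ is necessary for every algorithm. As an application, we nearly attain the likelihood-ratio detection delay for every change that moves mass a bounded distance, however multimodal the distributions are.
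\end{abstract}

\section{Introduction}

A basic task in signal processing is to decide whether observations come from a null distribution $P_\infty$ or from an alternate distribution $P_1$. The decision may concern a fixed batch (hypothesis testing) or a stream whose law switches at an unknown time (change-point detection). With known densities, both problems are solved by accumulating the log-likelihood ratio (LLR).

Many modern models provide the score $\nabla\log p$ but not the normalizing constant of $p$. \citet{wu2022} and \citet{wu2023} therefore replaced the LLR by a difference of Hyv\"arinen scores. \citet{mbt} pointed out that this is only one way to use a score function, and asked whether other ways come closer to the LLR. They inserted a trainable diffusion matrix $m(X)$ and showed that it recovers the LLR for some pairs of distributions but not for all. Their false-alarm guarantee rests on a moment constraint that training enforces only approximately.

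We take up their question without fixing the form of the detector. A competitor may be any sequential algorithm, subject to two requirements. It must be \emph{local}: it reads the null score only near points where data are likely to fall. It must also be \emph{calibrated}: its false-alarm guarantee holds for whichever null model it is given. We show that one explicit statistic does essentially as well as all of these competitors, for each pair of distributions separately.

The statistic adds noise to an observation, runs a diffusion path through the noisy point, and normalizes the likelihood ratio along that path. The path may be far too short to mix, so the resulting normalizing constant may be badly wrong. Our main theorem says that no calibrated local detector can profit from the evidence that is lost in this way.

\paragraph{Related Work}
Several detectors for unnormalized models approach the LLR when sampling is easy. \citet{adibi2024} estimate the ratio of normalizing constants by thermodynamic integration. The LLR baseline of \citet{mbt} estimates it from independent samples of $P_1$. \citet{adibi2026} integrate Hyv\"arinen scores of smoothed empirical distributions over all noise levels, and then calibrate a multiplier.

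\citet{bc} and \citet{cfp} showed that a Markov chain through the observation gives a valid test whether or not it mixes. The closest work to ours is that of \citet{der}, who turn this construction into an e-value for unnormalized likelihood ratios. Their optimality guarantee requires the chain to run for its mixing time. Moreover, with $N$ auxiliary draws their e-value is at most $N+1$, so evidence of order $d$ from one observation needs exponentially many draws. Our optimality theorem requires no mixing, and our statistic has no such ceiling. \citet{liu} analyze slowly mixing chains for other inference problems through small Dirichlet forms, a viewpoint that we share.

We borrow several ingredients. Placing the observation at a random position of a path is the serial method of \citet{bc}. Our chain is the noising and denoising Gibbs sampler of \citet{lst}. With a path of length one, our statistic is the log-ratio of the recovery likelihoods of \citet{gao}. Our proof develops the observation that scores are blind to the weights of separated modes \citep{wk} into a statement about arbitrary pairs of distributions. It uses a martingale decomposition in the style of \citet{kv} and the regularization of \citet{ll}. The implementation uses annealed importance sampling \citep{neal}.

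\paragraph{Summary of Contributions}
\begin{enumerate}
\item We define the diffusion-path statistic. It satisfies both moment constraints of \citet{mbt} exactly and without training (Lemma~\ref{lem:calibration}).
\item We prove that it matches every calibrated local detector, with a path length that is independent of the false-alarm level and of the mixing time (Theorem~\ref{thm:main}). The consequences for the two detection tasks are Theorems~\ref{thm:test} and~\ref{thm:cpd}.
\item We deduce nearly LLR performance for all changes of bounded displacement (Theorem~\ref{thm:displacement}), and show that the dependence on the competitor's reach is optimal up to the constant in the exponent (Theorem~\ref{thm:lower}).
\item We implement the statistic with polynomial overhead while keeping its false-alarm guarantee exact (Theorem~\ref{thm:implementation}).
\end{enumerate}

\paragraph{Organization of Paper}
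Section~\ref{sec:models} describes the models, and Section~\ref{sec:tasks} describes the detection tasks and the competitors. Section~\ref{sec:path} introduces the statistic and states the main theorem. Section~\ref{sec:cost} treats LLR performance and computational cost. All proofs are collected in Appendix~\ref{app}.

We write $\PP_P$ and $\E_P$ when the observations are i.i.d.\ from $P$, abbreviated to subscripts $\infty$ and $1$ for $P_\infty$ and $P_1$. These include all auxiliary randomness. The letter $C$ denotes a universal constant that may change from line to line.

\section{Score-Based Models}
\label{sec:models}

A \emph{model} is a distribution $P$ on $\R^d$ with a positive, twice continuously differentiable density $p$. We let $\M_L$ be the set of models with $\|\nabla^2\log p\|_{\mathrm{op}}\le L$ everywhere, and put $\M=\bigcup_{L>0}\M_L$. The following assumption is in force throughout.

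\begin{assumption}
\label{ass}
The models $P_\infty\ne P_1$ belong to $\M_L$, and $\KL(P_1\|P_\infty)\le D$ for some $D\ge1$.
\end{assumption}

No log-concavity or isoperimetric inequality is assumed. We fix the noise level $h=1/(2L)$ and write $\Gamma_x=\mathcal N(x,hI)$. For a model $P$, the noisy density and the denoising density are
\[
p^h=p*\mathcal N(0,hI),\qquad p(x\mid y)\propto p(x)\,e^{-\|x-y\|^2/(2h)} .
\]
For $P\in\M_L$, the Hessian of $-\log p(\cdot\mid y)$ lies between $\frac1{2h}I$ and $\frac3{2h}I$. Denoising is thus a well-conditioned log-concave problem, even when sampling from $P$ is intractable.

\begin{definition}[Diffusion Kernel]
One step of the Markov kernel $K$ from $y$ draws $x\sim p_1(\cdot\mid y)$ and then $y'\sim\Gamma_x$.
\end{definition}

If $Y_1\sim p_1^h$ and $Y_2\sim K(Y_1,\cdot)$, then $(Y_1,Y_2)$ has the law of two independent draws from $\Gamma_X$ with a common $X\sim P_1$. In particular, $K$ is reversible with respect to $p_1^h$.

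\section{Score-Based Hypothesis Testing and Change-Point Detection}
\label{sec:tasks}

\subsection{Detection Tasks}

A test $T$ maps $n$ i.i.d.\ observations to a decision. Its type I and type II error probabilities are $\alpha_n(T)=\PP_\infty[T=1]$ and $\beta_n(T)=\PP_1[T=0]$. In change-point detection, the independent observations follow $P_\infty$ before an unknown time $\nu$ and $P_1$ from then on. A stopping rule $\tau$ is judged by its average run length $\E_\infty[\tau]$ and by the delay of \citet{lorden},
\[
\WADD(\tau)=\sup_{\nu\ge1}\operatorname*{ess\,sup}\ \E_\nu\big[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}\big]\ \ge\ \E_1[\tau].
\]
We regard a test as the stopping rule with $\tau=n$ if $T=1$ and $\tau=\infty$ otherwise.

The LLR-based algorithms accumulate $\ZKL=\log p_1-\log p_\infty$. The algorithms of \citet{mbt} accumulate $Z_m(X)=\mathcal S_m(X,P_\infty)-\mathcal S_m(X,P_1)$, where
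\[
\mathcal S_m(X,P)=\tfrac12\|m^T(X)\nabla\log p(X)\|^2+\nabla\cdot\big(m(X)m^T(X)\nabla\log p(X)\big).
\]

\subsection{Local Detectors}

\begin{definition}[Local Detector]
A \emph{detector with reach $r>0$} is a measurable randomized algorithm that reads $X_1,X_2,\dots$ in order and stops at a time $\tau\in\{1,2,\dots,\infty\}$. It is supplied with a null model $P$, which it can access only through queries. A query with \emph{center} $z$ returns the restriction of $\nabla\log p$ to the open ball $B(z,r)$. Finitely many centers are chosen at each time, adaptively. The algorithm itself may be designed with full knowledge of the normalized densities $p_\infty$ and $p_1$.
\end{definition}

\begin{definition}[Budget and Level]
Fix a horizon $n$.
\begin{enumerate}
\item The detector has \emph{budget} $M\ge n$ if the following holds when it is supplied with $P_\infty$ and the data follow $P_1$: for every Borel set $A$, the expected number of centers in $A$ up to time $\min(\tau,n)$ is at most $MP_1(A)$.
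\item It is \emph{anchored} if its centers are observations, each used at most once. It then has budget $n$.
\item It has \emph{level $\alpha$ over a class of models} if, for each $P$ in the class, $\PP_P[\tau\le n]\le\alpha$ when it is supplied with $P$.
\end{enumerate}
\end{definition}

Any function of the observations, their scores and the derivatives of these scores gives an anchored detector with arbitrarily small reach. This includes $Z_m$ for every $m$, as well as kernel Stein statistics. A larger budget also admits queries along Markov chains that preserve $P_1$, and queries at exact independent samples from $P_1$.

\begin{remark}
\label{rem:calibration}
Some requirement on the level beyond the single model $P_\infty$ is needed to make the problem a score-based one. Without it, a detector could store $\ZKL$, including its normalizing constants, and make no queries. Our definition lets training improve the power in any way, provided that the false-alarm guarantee does not depend on the training having been correct.
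\end{remark}

\section{Diffusion-Path Detection}
\label{sec:path}

\subsection{Diffusion-Path Statistic}

Put $w=p_\infty^h/p_1^h$.

\begin{definition}[Diffusion-Path Statistic]
\label{def:stat}
Given an observation $X$ and a path length $N$, draw $J$ uniformly from $\{1,\dots,N\}$ and draw $Y_J\sim\Gamma_X$. Run two independent $K$-chains from $Y_J$ to obtain $Y_{J+1},\dots,Y_N$ and $Y_{J-1},\dots,Y_1$. Define
\begin{equation}
\label{eq:stat}
Z_N(X)=\ZKL(X)+\log\wbar,\qquad \wbar=\frac1N\sum_{j=1}^Nw(Y_j).
\end{equation}
With fresh randomness for each observation, let $S_k=\sum_{i=1}^kZ_N(X_i)$.
\end{definition}

Both normalizing constants cancel between the two terms of \eqref{eq:stat}. Hence $Z_N$ is determined by the two score functions and the auxiliary randomness.

\begin{remark}
The statistic connects the two kinds of algorithm compared by \citet{mbt}. As $N\to\infty$, the ergodic theorem gives $Z_N\to\ZKL$. For $N=1$, noise covariance $h\,mm^T$ with constant $m$, and sufficiently regular densities, a Taylor expansion gives $\E[Z_1(X)\mid X]=hZ_m(X)+o(h)$ as $h\to0$. Neither limit is used below.
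\end{remark}

\begin{lemma}[Exact Calibration]
\label{lem:calibration}
For every $N$, we have $\E_\infty[e^{Z_N(X)}]=1$ and $\E_1[e^{-Z_N(X)}]=1$. This holds for any two positive densities $p_\infty,p_1$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

\begin{definition}[Diffusion-Path Test and Stopping Rule]
For a threshold $c>0$, the test $T_N^c$ rejects if $\max_{1\le k\le n}S_k\ge c$. The stopping rule is $\tau_N^c=\min\{k:W(k)\ge c\}$, where $W(0)=0$ and $W(k)=\max\{0,W(k-1)+Z_N(X_k)\}$.
\end{definition}

\subsection{Comparison with All Local Detectors}

We now state our main result.

\begin{theorem}[Domination]
\label{thm:main}
Let $0<\epsilon\le\frac12$ and $0<\alpha<1$. Consider a detector with reach $r$ and budget $M$ at horizon $n$, and let $\tau$ be its stopping time when it is supplied with $P_\infty$. Suppose that one of the following holds:
\begin{enumerate}
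\item[(a)] the detector has level $\alpha$ over $\M$, and $N\ge(DM/\epsilon)^Ce^{CLr^2}$;
\item[(b)] the detector is anchored and has level $\alpha$ over $\M_{161L}$, and $N\ge(Dn/(\alpha\epsilon))^Ce^{CLr^2}$.
\end{enumerate}
Then
\begin{equation}
\label{eq:main}
\PP_1\Big[\tau\le n\ \text{ and }\ \max_{1\le k\le\tau}S_k<\log\frac1\alpha-\log\frac{32}{\epsilon^2}\Big]\le\epsilon .
\end{equation}
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

In case (a), one path length serves all levels $\alpha$, including levels exponentially small in $nd$. Case (b) asks less of the competitor, which may exploit a known smoothness bound, and in exchange $N$ grows polynomially in $1/\alpha$. It covers the algorithms of \citet{mbt} with any diffusion matrix, whenever their thresholds are valid over $\M_{161L}$. The dimension does not appear in either condition on $N$.

The proof constructs a model $P_*$ with two properties. Its score equals that of $P_\infty$ on the $r$-ball around most points drawn from $P_1$, so a local detector cannot tell which of the two it was given. At the same time, $S_k$ is nearly as large as the exact LLR of $P_1$ against $P_*$. The level of the competitor is used only at $P_*$.

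\subsection{Properties of the Proposed Hypothesis Test}

\begin{theorem}[Error Probabilities]
\label{thm:test}
For every null model, $\alpha_n(T_N^c)\le e^{-c}$. If a test $T$ and the length $N$ satisfy (a) or (b) of Theorem~\ref{thm:main} with $\alpha=\epsilon^2e^{-c}/32$, then
\[
\beta_n(T_N^c)\le\beta_n(T)+\epsilon .
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

\subsection{Properties of the Proposed Stopping Rule}

\begin{theorem}[Average Run Length and Detection Delay]
\label{thm:cpd}
For every null model, $\E_\infty[\tau_N^c]\ge e^c$. Let a detector have $\E_1[\tau]\le\Delta<\infty$, and put $n=\lceil\Delta/\epsilon\rceil$ with $0<\epsilon<\frac12$. If the detector and the length $N$ satisfy (a) or (b) of Theorem~\ref{thm:main} with $\alpha=\epsilon^2e^{-c}/32$, then
\[
\WADD(\tau_N^c)\le\frac{\Delta}{1-2\epsilon}.
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

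\begin{remark}
One may take $\Delta=\WADD(\tau)$. Suppose the competitor guarantees $\PP_P[\tau\le k]\le k/\overline\gamma$ for all $k$ and all $P\in\M$. Any CUSUM rule with i.i.d.\ increments and average run length at least $\overline\gamma$ does so, since splitting time into blocks gives $\E_P[\tau]\le k/\PP_P[\tau\le k]$. Theorem~\ref{thm:cpd} then applies with $c=\log\overline\gamma-\log(32n/\epsilon^2)$, provided this is positive. In the usual regime $\Delta=O(\log\overline\gamma)$, we have $c\sim\log\overline\gamma$, and against anchored competitors $N$ is polylogarithmic in $\overline\gamma$.
\end{remark}

\section{Optimality and Cost of Diffusion-Path Detection}
\label{sec:cost}

\subsection{Attaining Likelihood-Based Performance}

For some changes the LLR rule is itself a calibrated local detector. Theorem~\ref{thm:cpd} then gives a guarantee that does not refer to any class of competitors.

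\begin{theorem}[Bounded Displacement]
\label{thm:displacement}
Suppose $X\sim P_1$ and $X'\sim P_\infty$ can be coupled with $\|X-X'\|<r$ almost surely. Let $0<\epsilon<\frac12$, and let $\Delta$ be the mean time under $P_1$ for $\sum_i\ZKL(X_i)$ to reach $c+\log(32/\epsilon^2)$. If $N\ge(D\Delta/\epsilon)^Ce^{CLr^2}$, then $\WADD(\tau_N^c)\le\Delta/(1-2\epsilon)$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:cost}. \end{proof}

Here $\Delta\sim c/\KL(P_1\|P_\infty)$ as $c\to\infty$, which is the optimal first-order delay \citep{lorden}. The theorem applies, for example, to a mixture whose components each move by less than $r$. The path length does not depend on the number of components or on the barriers between them.

\subsection{Necessity of the Dependence on the Reach}

\begin{theorem}[Query Lower Bound]
\label{thm:lower}
There is a universal $L_0\ge1$ with the following property. Let $r\ge1$, $d\ge r^2$ and $P_1=\mathcal N(0,I)$. There are models $P_u\in\M_{L_0}$, indexed by unit vectors $u$, with $\KL(P_1\|P_u)\le r^2$, such that:
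\begin{enumerate}
\item[(i)] For each $u$, some anchored test with $n=1$ and reach $2r$ has level $e^{-r^2/4}$ over $\M$, and has power at least $1-3e^{-r^2/32}$ when $P_\infty=P_u$.
\item[(ii)] Consider any test, with any batch size, that has level $\alpha$ over $\M_{L_0}$ and evaluates an unnormalized null density and its derivatives at no more than $q$ arbitrary points. For some $u$, its power when $P_\infty=P_u$ is at most $\alpha+qe^{-r^2/512}$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:cost}. \end{proof}

After rescaling space, this says that any one algorithm which matches all detectors of reach $r$ needs $e^{\Omega(Lr^2)}$ evaluations in high dimension, wherever it places them.

\subsection{Implementation}

Definition~\ref{def:stat} involves exact denoising draws and the integrals $w(Y_j)$. Both can be replaced by finite computations. Only differences $\log p(x')-\log p(x)$ are needed, which are given by an unnormalized density or by a line integral of the score.

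\begin{theorem}[Polynomial Implementation]
\label{thm:implementation}
Given $L,D,N$ and $\delta\in(0,\frac12]$, there is a randomized statistic $\widehat Z_N(X)$ that uses at most $(dDN/\delta)^C$ evaluations of the unnormalized densities, random draws and arithmetic operations, such that:
\begin{enumerate}
\item[(i)] $\E_\infty[e^{\widehat Z_N(X)}]=1$ for any two positive densities $p_\infty,p_1$;
\item[(ii)] under Assumption~\ref{ass}, it can be coupled with $Z_N(X)$ so that $\PP_1[|\widehat Z_N(X)-Z_N(X)|>\delta]\le\delta$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:cost}. \end{proof}

By (i), the type I error and run length bounds remain exact for $\widehat Z_N$. By (ii) with $\delta=\epsilon/n$, the first $n$ partial sums change by at most $\epsilon<\log2$, except with probability $\epsilon$. Thus \eqref{eq:main} holds for $\widehat Z_N$ with $64$ in place of $32$ and $2\epsilon$ on the right.

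\section{Conclusion}

We have shown that one untrained diffusion statistic matches every calibrated local score-based detector, up to a constant factor in the false-alarm level and a small additive loss in power. Within this class, and for reach $r=O(\sqrt{(\log d)/L})$, the choice of a diffusion matrix or any other design can save at most a polynomial amount of computation, apart from this slack. To gain more, a detector must read the score far from the data or rely on outside information for its calibration.

The polynomials in our bounds are large, and we make no claim about the path lengths needed in practice. We also do not match exponentially small type II errors at polynomial cost, because $N$ grows polynomially in $1/\epsilon$.

\appendix

\section{Proofs of Theorems and Lemmas}
\label{app}

We use three standard results.
\begin{itemize}
\item \emph{Ville's inequality.} A nonnegative supermartingale started at $1$ ever reaches $a$ with probability at most $1/a$.
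\item \emph{The theorem of \citet{komlos}.} A sequence bounded in $L^1$ has a subsequence whose Ces\`aro means converge almost everywhere to an integrable function.
\item \emph{The inequality of \citet{bl}.} If $-\nabla^2\log\pi\succeq\mu I$ with $\mu>0$, then $\mathrm{Var}_\pi f\le\mu^{-1}\E_\pi\|\nabla f\|^2$.
\end{itemize}
Also, since $\int(d\Gamma_z/d\Gamma_x)^2d\Gamma_x=e^{\|x-z\|^2/h}$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:shift}
\Gamma_z(A)^2\le e^{\|x-z\|^2/h}\,\Gamma_x(A)\qquad\text{for all }x,z\text{ and Borel }A .
\end{equation}
Under $\PP_1$, reversibility implies that $(Y_1,\dots,Y_N)$ is a stationary $K$-chain independent of $J$. For the analysis we extend it by one further step $Y_{N+1}$.

\subsection{Auxiliary Lemmas}

The first lemma finds a reweighting of the null that fits $P_1$ as well as possible while varying slowly along the chain.

\begin{lemma}[Regularized Reweighting]
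\label{lem:reg}
For each $\lambda\ge1$ there is a Borel function $\phi:\R^d\to\R$ such that, with $v=e^\phi w$,
\[
\E_1|\phi(Y_1)|\le4D,\qquad \E_1\big(\phi(Y_2)-\phi(Y_1)\big)^2\le D/\lambda,\qquad \E_1v(Y_1)=1,
\]
and
\begin{equation}
\label{eq:EL}
v=1+4\lambda(K\phi-\phi)\quad\text{almost everywhere.}
\end{equation}
\end{lemma}

\begin{proof}
Let $F(s)=e^s-1-s\ge0$, and consider the convex functional
\[
\mathcal J(\phi)=\E_1F\big(\phi(Y_1)+\log w(Y_1)\big)+\lambda\,\E_1\big(\phi(Y_2)-\phi(Y_1)\big)^2 .
\]
Since $\E_1w(Y_1)=1$, data processing gives $\mathcal J(0)=\KL(p_1^h\|p_\infty^h)\le D$. The inequality $|s|\le F(s)+1$ gives $\E_1|\log w(Y_1)|\le D+1$. It also gives $\E_1|\phi(Y_1)|\le2D+2\le4D$ whenever $\mathcal J(\phi)\le D$.

There is therefore a minimizing sequence bounded in $L^1(p_1^h)$. By Koml\'os's theorem, the Ces\`aro means of a subsequence converge almost everywhere to some $\phi$. These means are minimizing by convexity, so Fatou's lemma shows that $\phi$ is a minimizer. The first two bounds follow from $\mathcal J(\phi)\le D$, and so does the integrability of $v$.

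For bounded $f$, differentiating $\mathcal J(\phi+sf)$ at $s=0$ gives
\[
\E_1\big[(v(Y_1)-1)f(Y_1)\big]+2\lambda\,\E_1\big[(\phi(Y_2)-\phi(Y_1))(f(Y_2)-f(Y_1))\big]=0 .
\]
By the symmetry of $(Y_1,Y_2)$, the last expectation equals $2\,\E_1[f(Y_1)(\phi-K\phi)(Y_1)]$. This proves \eqref{eq:EL}. Taking $f=1$ gives $\E_1v(Y_1)=1$.
\end{proof}

The next lemma takes the place of a mixing assumption. It does not claim that $\wbar$ concentrates. It claims that $\wbar$ is rarely much smaller than $e^{-\phi(Y_J)}$, in a form that can be multiplied over many observations.

\begin{lemma}[Path Averages]
\label{lem:average}
Let $\delta,\eta\in(0,1)$, let $\phi$ be as in Lemma~\ref{lem:reg}, and let $N\ge6400\lambda D^3\eta^{-4}\delta^{-2}$. There is an event $\mathcal G$ with
\[
\PP_1[\mathcal G^c]\le2\eta,\qquad \E_1\big[\one_{\mathcal G}\,e^{-\phi(Y_J)}/\wbar\big]\le e^\delta .
\]
\end{lemma}

\begin{proof}
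Write $\phi_j=\phi(Y_j)$ and $v_j=v(Y_j)$. Put $R=4D/\eta$, and let $\mathcal A$ be the set of multiples of $\delta$ in $[-R,R+\delta]$. Then $|\mathcal A|\le10D/(\eta\delta)$.

\emph{Comparison of level sets.} For $a\in\mathcal A$, define
\[
Q_a=\sum_{j=1}^N\one\{\phi_j\le a\}\big(\phi_{j+1}-K\phi(Y_j)\big).
\]
The summands are martingale differences. Each has second moment at most $\E_1(\phi_{j+1}-\phi_j)^2$, so $\E_1|Q_a|\le\sqrt{ND/\lambda}$. Concavity of $s\mapsto\min(s,a)$ gives
\[
\sum_{j=1}^N\one\{\phi_j\le a\}(\phi_{j+1}-\phi_j)\ge\min(\phi_{N+1},a)-\min(\phi_1,a)\ge-|\phi_1|-|\phi_{N+1}| .
\]
Together with \eqref{eq:EL}, this shows that almost surely, for all $a\in\mathcal A$,
\begin{equation}
\label{eq:levels}
\sum_{j=1}^N(1-v_j)\one\{\phi_j\le a\}\le H,\qquad\text{where}\quad H=4\lambda\Big(|\phi_1|+|\phi_{N+1}|+\sum_{a'\in\mathcal A}|Q_{a'}|\Big).
\end{equation}
We have $\E_1H\le32\lambda D+4|\mathcal A|\sqrt{N\lambda D}$. The condition on $N$ therefore gives $1+\E_1H\le\eta N$.

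\emph{Removal of the lowest values.} Delete from $\{1,\dots,N\}$ the $\min(\lceil H\rceil,N)$ indices with the smallest $\phi_j$, breaking ties by index. Let $\mathcal I$ be the remaining set. By \eqref{eq:levels} and $v_j\ge0$,
\begin{equation}
\label{eq:count}
\sum_{j\in\mathcal I}\one\{\phi_j\le a\}=\Big(\sum_{j=1}^N\one\{\phi_j\le a\}-\lceil H\rceil\Big)^+\le\sum_{j=1}^Nv_j\one\{\phi_j\le a\},\qquad a\in\mathcal A .
\end{equation}
Let $\hat s=\min\{a\in\mathcal A:a\ge s\}$, with $\min\emptyset=\infty$. The function $s\mapsto e^{-\hat s}$ is a nonnegative linear combination of the functions $\one\{s\le a\}$ with $a\in\mathcal A$, and it is at most $e^{-s}$. Hence \eqref{eq:count} yields
\[
\sum_{j\in\mathcal I}e^{-\hat\phi_j}\le\sum_{j=1}^Nv_je^{-\phi_j}=N\wbar .
\]

Let $\mathcal G=\{J\in\mathcal I,\ |\phi_J|\le R\}$. On $\mathcal G$ we have $\hat\phi_J\le\phi_J+\delta$. Since $J$ is uniform and independent of the path, the last display gives the claimed expectation bound. Finally,
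\[
\PP_1[\mathcal G^c]\le\frac{1+\E_1H}{N}+\frac{4D}{R}\le2\eta .\qedhere
\]
\end{proof}

We next round $\phi$ and transfer it from noisy points to observations.

\begin{lemma}[Locally Constant Weights]
\label{lem:cells}
Let $0<\delta\le\frac1{10}$, $0<\eta<1$, $b\ge1$, $\rho=\sqrt{bh}$, and
\begin{equation}
\label{eq:N}
N\ge6400\,D^4\eta^{-6}\delta^{-8}e^{18b}.
\end{equation}
There are Borel functions $g,t:\R^d\to\R$, a Borel set $G_0$, and an event $\mathcal R\subset\{X\in G_0\}$ such that:
\begin{enumerate}
\item[(i)] $\int e^gp_\infty^h\le1$;
\item[(ii)] if $x\in G_0$ and $\|z-x\|\le3\rho$, then $t(z)=t(x)$ and $\Gamma_z(g=t(x))\ge1-\delta$;
\item[(iii)] $\PP_1[\mathcal R^c]\le4\eta$ and $\E_1[\one_{\mathcal R}\,e^{-t(X)}/\wbar]\le e^{2\delta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\theta=\delta^2e^{-9b}$ and $\lambda=D/(\delta\eta\theta)^2$. Then \eqref{eq:N} is the hypothesis of Lemma~\ref{lem:average}. Take $\phi$ and $\mathcal G$ from the preceding lemmas.

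Let $g$ be $\phi$ rounded down to a shifted copy of the grid $\delta\mathbb Z$. A uniformly random shift separates two numbers $s,s'$ with probability at most $|s-s'|/\delta$. We can therefore fix a shift for which
\[
\PP_1[g(Y_1)\ne g(Y_2)]\le\sqrt{D/\lambda}\,/\delta=\eta\theta .
\]
Since $g\le\phi$ and $\int e^\phi p_\infty^h=\E_1v(Y_1)=1$, part (i) holds.

Let $t(x)$ be the smallest grid value $a$ that maximizes $\Gamma_x(g=a)$. Recall that $(Y_1,Y_2)$ has the law of two independent draws from $\Gamma_X$. Thus
\[
\E_1\big[\Gamma_X(g\ne t(X))\big]\le\E_1\Big[1-\sum_a\Gamma_X(g=a)^2\Big]\le\eta\theta .
\]
In particular $\PP_1[g(Y_J)\ne t(X)]\le\eta$. The set $G_0=\{x:\Gamma_x(g\ne t(x))\le\theta\}$ satisfies $P_1(G_0^c)\le\eta$ by Markov's inequality. For $x\in G_0$ and $\|z-x\|\le3\rho$, inequality \eqref{eq:shift} gives $\Gamma_z(g\ne t(x))^2\le e^{9b}\theta=\delta^2$. As $\delta<\frac12$, this forces $t(z)=t(x)$ and proves (ii).

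Let $\mathcal R=\mathcal G\cap\{X\in G_0\}\cap\{g(Y_J)=t(X)\}$. On this event $t(X)\ge\phi(Y_J)-\delta$, so (iii) follows from Lemma~\ref{lem:average}.
\end{proof}

\begin{lemma}[A Model with the Same Local Scores]
\label{lem:model}
In the setting of Lemma~\ref{lem:cells}, let $G\subset G_0$, and let $U$ be the union of the closed balls of radius $2\rho$ centered in $G$. Suppose that $\kappa\ge1/h$ and
\begin{equation}
\label{eq:compatible}
|t(z)-t(z')|\le\kappa\|z-z'\|^2\qquad\text{for all }z,z'\in U .
\end{equation}
Then there is $P_*\in\M_{L+4\kappa}$ such that, for every $x\in G$,
\[
\nabla\log p_*=\nabla\log p_\infty\ \text{ on }B(x,\rho),\qquad p_*(x)\ge e^{t(x)-4\delta}p_\infty(x).
\]
\end{lemma}

\begin{proof}
If $G$ is empty, take $P_*=P_\infty$. Otherwise define
\[
f(y)=\int e^g\,d\Gamma_y,\qquad \chi(y)=\sup_{z\in U}\big[t(z)-\kappa\|y-z\|^2\big].
\]
Lemma~\ref{lem:cells}(i) gives $\int fp_\infty\le1$. For $z\in U$ and any $y$, Lemma~\ref{lem:cells}(ii) and \eqref{eq:shift} give
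\[
f(y)\ge e^{t(z)}\Gamma_y(g=t(z))\ge e^{t(z)}(1-\delta)^2e^{-\|y-z\|^2/h}.
\]
Hence $\chi\le\log f+3\delta$. The function $\chi+\kappa\|\cdot\|^2$ is convex and finite almost everywhere, so it is finite everywhere. By \eqref{eq:compatible}, $\chi=t$ on $U$.

Following \citet{ll}, put
\[
\psi_0(x)=\inf_y\big[\chi(y)+2\kappa\|x-y\|^2\big].
\]
Clearly $\psi_0\le\chi$. The bound $\chi(y)\ge t(z)-\kappa\|y-z\|^2$ for $z\in U$ shows that $\psi_0$ is finite and that $\psi_0=t$ on $U$. The function $\psi_0-2\kappa\|\cdot\|^2$ is concave, being an infimum of affine functions. The function
\[
\psi_0(x)+2\kappa\|x\|^2=\inf_y\big[\chi(y)+\kappa\|y\|^2+\kappa\|y-2x\|^2\big]
\]
is convex, being a partial infimum of a jointly convex function.

Convolve $\psi_0$ with a smooth symmetric probability density supported in $B(0,\zeta)$, where $\zeta\le\rho$ and $2\kappa\zeta^2\le\delta$. The result $\psi$ is smooth, satisfies $\|\nabla^2\psi\|_{\mathrm{op}}\le4\kappa$, and equals the constant $t(x)$ on $B(x,\rho)$ for each $x\in G$. Jensen's inequality, applied to the concave function above, gives $\psi\le\psi_0+\delta\le\log f+4\delta$. Thus $\int e^\psi p_\infty\le e^{4\delta}$, and $p_*\propto e^\psi p_\infty$ has the required properties.
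\end{proof}

\subsection{Proofs for Section~\ref{sec:path}}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:calibration}]
Changing the law of $X$ from $P_\infty$ to $P_1$ gives $\E_\infty[e^{Z_N(X)}]=\E_1[\wbar]=\int wp_1^h=1$. Next, $X$ is conditionally independent of $(J,Y_1,\dots,Y_N)$ given $Y_J$, and $\E_1[e^{-\ZKL(X)}\mid Y_J]=w(Y_J)$. Therefore $\E_1[e^{-Z_N(X)}]=\E_1[w(Y_J)/\wbar]$. Averaging over $J$ shows that this equals $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In case (b), take $M=n$. Set $\delta=1/(10n)$, $\eta=\epsilon/(20M)$, and
\[
b=\begin{cases}\max\{r^2/h,\ 1\}&\text{in case (a)},\\[2pt] \max\{r^2/h,\ 2\log(5/(\alpha\eta))\}&\text{in case (b)}.\end{cases}
\]
Then $\rho=\sqrt{bh}\ge r$. For a large enough universal $C$, the assumed bound on $N$ implies \eqref{eq:N}. Take $g,t,G_0,\mathcal R$ from Lemma~\ref{lem:cells}, and let $\mathcal R_i$ be the copy of $\mathcal R$ for observation $i$. By part (ii) of that lemma,
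\begin{equation}
\label{eq:separated}
x,x'\in G_0\ \text{ and }\ t(x)\ne t(x')\quad\Longrightarrow\quad\|x-x'\|>6\rho .
\end{equation}

Let $\mathcal E$ be the event in \eqref{eq:main}. For a set $G\subset G_0$, let $\mathcal O$ be the event that, up to time $\min(\tau,n)$, every $\mathcal R_i$ occurs and all observations and centers lie in $G$. In each case we choose $G$ and $\kappa$ so that \eqref{eq:compatible} holds, the detector has level $\alpha$ over $\M_{L+4\kappa}$, and
\begin{equation}
\label{eq:bad}
\PP_1[\mathcal E\setminus\mathcal O]\le\epsilon/2 .
\end{equation}

\emph{Choice of $G$ in case (a).} Choose $R'\ge1$ with $P_1(|t|>R')\le\eta$, and let $G=G_0\cap\{|t|\le R'\}$. By \eqref{eq:separated}, points of $U$ with different values of $t$ are more than $2\rho\ge2\sqrt h$ apart. Thus \eqref{eq:compatible} holds with $\kappa=R'/h$. The event $\mathcal R\cap\{X\in G\}$ fails with probability at most $5\eta$, and in particular $P_1(G^c)\le5\eta$. The budget condition now gives $\PP_1[\mathcal O^c]\le5n\eta+5M\eta\le\epsilon/2$.

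\emph{Choice of $G$ in case (b).} Let $G$ consist of the points $x\in G_0$ that satisfy both
\begin{equation}
\label{eq:G}
\int e^gw\,d\Gamma_x\le e^b\qquad\text{and}\qquad\Gamma_x\big(\log w\ge-t(x)-2b\big)\ge\tfrac12 .
\end{equation}
We bound the probability of $\mathcal R\cap\{X\notin G,\ Z_N(X)\le b/2\}$ by splitting it into three parts.
\begin{itemize}
\item The first condition in \eqref{eq:G} fails with probability at most $e^{-b}$, by Lemma~\ref{lem:cells}(i) and Markov's inequality.
\item Suppose the second condition fails at $x$ and $\ZKL(x)-t(x)\le b$. Then $e^{-\ZKL(x)}\int w^{-1}d\Gamma_x\ge e^b/2$. The left side has $P_1$-mean $\int p_\infty^h/w=1$, so such points have probability at most $2e^{-b}$.
\item Suppose $\ZKL(X)-t(X)>b$ and $Z_N(X)\le b/2$. Then $e^{-t(X)}/\wbar>e^{b/2}$. By Lemma~\ref{lem:cells}(iii), this occurs together with $\mathcal R$ with probability at most $2e^{-b/2}$.
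\end{itemize}
The total is at most $5e^{-b/2}\le\eta$. By Lemma~\ref{lem:calibration} and Ville's inequality, $S_k>\log\eta$ for all $k\ge0$, except with probability $\eta$. When this holds together with $\mathcal E$, every $i\le\tau$ satisfies
\[
Z_N(X_i)=S_i-S_{i-1}<\log\frac1{\alpha\eta}\le\frac b2 .
\]
Since all centers are observations, $\PP_1[\mathcal E\setminus\mathcal O]\le\eta+4n\eta+n\eta\le\epsilon/2$.

\emph{Verification of \eqref{eq:compatible} in case (b).} For $P\in\M_L$, differentiation gives $\nabla^2\log p^h(y)=h^{-2}\Sigma(y)-h^{-1}I$, where $\Sigma(y)$ is the covariance of $p(\cdot\mid y)$. The Brascamp--Lieb inequality gives $0\preceq\Sigma(y)\preceq2hI$. Hence $\|\nabla^2\log w\|_{\mathrm{op}}\le2/h$.

Let $x,x'\in G$ with $t(x')>t(x)$. Put $\xi=\|x'-x\|>6\rho$ and $u=(x'-x)/\xi$. By \eqref{eq:G}, the set $\{e^gw>e^{3b}\}$ has measure at most $e^{-2b}$ under both $\Gamma_x$ and $\Gamma_{x'}$. By \eqref{eq:shift}, it has measure at most $e^{-b/2}$ under $\Gamma_{x-\rho u}$. Combining this with Lemma~\ref{lem:cells}(ii), a point $y\sim\Gamma_x$ satisfies all of
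\[
\log w(y)\ge-t(x)-2b,\qquad\log w(y+\xi u)\le3b-t(x'),\qquad\log w(y-\rho u)\le3b-t(x)
\]
with probability at least $\frac12-2\delta-2e^{-b/2}>0$. Fix such a $y$. The Hessian bound implies
\[
\log w(y)\le\frac{\rho}{\rho+\xi}\log w(y+\xi u)+\frac{\xi}{\rho+\xi}\log w(y-\rho u)+\frac{\rho\xi}{h}.
\]
Substituting the three inequalities and using $b=\rho^2/h$, we obtain
\[
t(x')-t(x)\le\frac{(\rho+\xi)(5\rho+\xi)}{h}\le\frac{77\,\xi^2}{36\,h}.
\]
If $z,z'$ lie within $2\rho$ of $x,x'$ respectively, then $t(z)=t(x)$, $t(z')=t(x')$ and $\|z-z'\|\ge\xi-4\rho\ge\xi/3$. Thus \eqref{eq:compatible} holds with $\kappa=20/h$, for which $L+4\kappa=161L$.

\emph{Comparison with an exact LLR.} In either case, take $P_*$ from Lemma~\ref{lem:model} and let $\Lambda_k=\sum_{i\le k}\log(p_1/p_*)(X_i)$. On $\{X\in G\}$,
\[
\frac{p_1(X)}{p_*(X)}\,e^{-Z_N(X)}\le e^{4\delta}\,\frac{e^{-t(X)}}{\wbar}.
\]
By Lemma~\ref{lem:cells}(iii), the process
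\[
\Xi_k=e^{\Lambda_k-S_k-6k\delta}\prod_{i\le k}\one_{\mathcal R_i\cap\{X_i\in G\}}
\]
is therefore a nonnegative supermartingale under $\PP_1$, with $\Xi_0=1$. It stays below $4/\epsilon$ except with probability $\epsilon/4$. When it does so and $\mathcal E\cap\mathcal O$ occurs, the bound $e^{6n\delta}<2$ gives
\[
\Lambda_\tau<S_\tau+\log\frac8\epsilon<\log\frac{\epsilon}{4\alpha}.
\]

\emph{Change of measure.} For $k\le n$, let $\mathcal E_k$ be the event that $\tau=k$, all centers up to time $k$ lie in $G$, and $\Lambda_k<\log(\epsilon/(4\alpha))$. This event depends only on $X_1,\dots,X_k$ and the detector's own randomness. Let $\tau_*$ be the stopping time of the detector when it is supplied with $P_*$, using the same data and randomness. On $\mathcal E_k$ each query has the same answer for the two models, because $r\le\rho$. By induction over the queries the two runs coincide, and $\tau_*=k$. Hence
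\[
\sum_{k\le n}\PP_1[\mathcal E_k]=\sum_{k\le n}\E_{P_*}\big[e^{\Lambda_k}\one_{\mathcal E_k}\big]\le\frac{\epsilon}{4\alpha}\,\PP_{P_*}[\tau_*\le n]\le\frac\epsilon4 .
\]
With \eqref{eq:bad}, we conclude that $\PP_1[\mathcal E]\le\epsilon/2+\epsilon/4+\epsilon/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
By Lemma~\ref{lem:calibration}, $e^{S_k}$ is a martingale under $\PP_\infty$, so Ville's inequality bounds the type I error. For the stated $\alpha$, the threshold in \eqref{eq:main} equals $c$. Thus $\PP_1[T=1,\ T_N^c=0]\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cpd}]
The run length bound is the usual Shiryaev--Roberts argument. Let $V_k=\sum_{j<k}e^{S_k-S_j}$, where $j\ge0$ and $S_0=0$. Under $\PP_\infty$, the process $V_k-k$ is a martingale, and $V_k\ge e^c$ at $k=\tau_N^c$. If $\tau_N^c$ is almost surely finite, optional stopping and Fatou's lemma give $\E_\infty[\tau_N^c]\ge e^c$. Otherwise the mean is infinite.

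For the delay, start the competitor at the change-point $\nu$. Restart it with fresh randomness whenever it stops or has read $n$ observations. This divides the post-change stream into i.i.d.\ cycles that are independent of $\mathcal F_{\nu-1}$ and have mean length at most $\Delta$. Call a cycle successful if a partial sum of the $Z_N(X_i)$, taken from the start of the cycle, reaches $c$ within the cycle. Markov's inequality gives $\PP_1[\tau>n]\le\epsilon$. By Theorem~\ref{thm:main}, each cycle is then successful with probability at least $1-2\epsilon$. Since $W\ge0$, the rule $\tau_N^c$ stops by the end of the first successful cycle. Wald's identity completes the proof.
\end{proof}

\subsection{Proofs for Section~\ref{sec:cost}}
\label{app:cost}

\begin{proof}[Proof of Theorem~\ref{thm:displacement}]
We construct an anchored detector with reach $r$. Given $X$, it draws $X'\in B(X,r)$ from the conditional law under the fixed coupling. When supplied with a model $P$, it computes
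\[
Z^P=\log\frac{p(X')}{p(X)}+\log\frac{p_1(X)}{p_\infty(X')}.
\]
The first term is a line integral of $\nabla\log p$ inside $B(X,r)$. The second is part of the design and does not involve $P$. For every $P$,
\[
\E_P[e^{Z^P}]=\E_1\Big[\frac{p(X')}{p_\infty(X')}\Big]=1 .
\]
The detector stops when the sum of these increments reaches $c+\log(32/\epsilon^2)$. By Ville's inequality, it has level $\epsilon^2e^{-c}/32$ over $\M$ at every horizon. For $P=P_\infty$ we have $Z^P=\ZKL(X)$, so its mean stopping time under $P_1$ is $\Delta$. Apply Theorem~\ref{thm:cpd} in case (a), with $M=n=\lceil\Delta/\epsilon\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix smooth functions $f_1,f_2:\R\to[0,1]$. Let $f_1$ equal $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac34,\infty)$, and let $f_2$ equal $1$ on $(-\infty,3]$ and $0$ on $[4,\infty)$. Define $P_u$ by the unnormalized density
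\[
\tilde p_u(x)=\exp\Big(-\tfrac12\|x\|^2+r^2f_1(u^Tx/r)\,f_2(\|x\|/\sqrt d)\Big).
\]
The Hessian of the added term has norm at most $C(1+r/\sqrt d+r^2/d)$, which is bounded because $d\ge r^2$. The term takes values in $[0,r^2]$, so $\KL(P_1\|P_u)\le r^2$.

(i) Reject when $\log p(X+ru)-\log p(X)\ge r^2/4$. Since $\E_P[p(X+ru)/p(X)]=1$, this test has level $e^{-r^2/4}$ for every model. Suppose $P=P_u$, $|u^TX|\le r/4$ and $\|X\|\le2\sqrt d$. The statistic then equals $r^2/2-ru^TX\ge r^2/4$. Under $P_1$, the two conditions fail with probability at most $2e^{-r^2/32}+e^{-d/2}\le3e^{-r^2/32}$.

(ii) Run the test on data from $P_1$ with the unnormalized null density $e^{-\|x\|^2/2}$. It rejects with probability at most $\alpha$. Now draw $u$ uniformly and independently. The run with $\tilde p_u$ is identical unless a point queried in the first run satisfies $\|x\|\le4\sqrt d$ and $u^Tx\ge r/4$. For a unit vector $z$ and $s>0$, the spherical cap bound states that $\PP[u^Tz\ge s]\le e^{-ds^2/2}$. Taking $s=r/(16\sqrt d)$ bounds the probability for each query by $e^{-r^2/512}$. The power averaged over $u$ is therefore at most $\alpha+qe^{-r^2/512}$.
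\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:implementation}]
For $\beta\in[0,1]$, let
\[
\pi_{\beta,y}(x)\propto p_1(x)^{1-\beta}p_\infty(x)^\beta e^{-\|x-y\|^2/(2h)}.
\]
A \emph{block} for $\pi_{\beta,y}$ consists of $s$ steps of the lazy random-walk Metropolis chain with this target and proposal covariance $(h/d)I$. The integers $s$ and $k$ are chosen below.

\emph{Construction.} Draw $J$ uniformly, set $U_J=X$, and draw $Y_J\sim\Gamma_X$. Moving outward from $J$, obtain $U_{j\pm1}$ from $U_j$ by a block for $\pi_{0,Y_j}$, and draw $Y_{j\pm1}\sim\Gamma_{U_{j\pm1}}$. For each $j$, set $V_{j,0}=U_j$, and for $1\le i<k$ obtain $V_{j,i}$ from $V_{j,i-1}$ by a block for $\pi_{i/k,Y_j}$. Define
\[
\hat w_j=\exp\Big(-\frac1k\sum_{i=0}^{k-1}\ZKL(V_{j,i})\Big),\qquad \widehat Z_N(X)=\ZKL(X)+\log\frac1N\sum_{j=1}^N\hat w_j .
\]
The normalizing constants cancel, and at most $Nk$ blocks are used.

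\emph{Calibration.} Each block preserves its target. Under $\PP_1$, every pair $(U_j,Y_j)$ therefore has the law of $(X,Y_J)$. In particular, $U_j\sim\pi_{0,Y_j}$ given $Y_j$. Weighting $\pi_{i/k,y}$ by $e^{-\ZKL/k}$ gives $\pi_{(i+1)/k,y}$ times the ratio of their normalizing constants. These ratios telescope, which gives the identity $\E_1[\hat w_j\mid Y_j]=w(Y_j)$ of \citet{neal}. Hence $\E_\infty[e^{\widehat Z_N(X)}]=\frac1N\sum_j\E_1\hat w_j=1$ for all $s$ and $k$, proving (i).

\emph{Moment bounds.} For $P\in\M_L$, integrating $p(x+a)\ge p(x)e^{a^T\nabla\log p(x)-L\|a\|^2/2}$ gives $\E_Pe^{a^T\nabla\log p}\le e^{L\|a\|^2/2}$. Averaging over $a\sim\mathcal N(0,I/(2L))$ gives $\E_Pe^{\|\nabla\log p\|^2/(4L)}\le2^{d/2}$. The entropy inequality $\E_1f\le\KL(P_1\|P)+\log\E_Pe^f$ then yields
\[
\E_1\|\nabla\log p(X)\|^2\le4L(d+D)\qquad\text{for }P\in\{P_\infty,P_1\}.
\]
Let $\Theta(y)=d+h\|\nabla\log p_\infty(y)\|^2+h\|\nabla\log p_1(y)\|^2$. As the scores are $L$-Lipschitz, $\E_1\Theta(Y_j)\le C(d+D)$.

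The Hessian of $-\log\pi_{\beta,y}$ lies between $\frac1{2h}I$ and $\frac3{2h}I$. Its mode $x^*$ thus satisfies $\|x^*-y\|^2\le Ch\Theta(y)$, and $\int\|x-x^*\|^2d\pi_{\beta,y}\le2hd$. Since $\nabla\ZKL$ is $(1/h)$-Lipschitz, the Brascamp--Lieb inequality gives
\begin{equation}
\label{eq:variance}
\mathrm{Var}_{\pi_{\beta,y}}(\ZKL)\le C\Theta(y)\qquad\text{for all }\beta\in[0,1].
\end{equation}

\emph{Accuracy with exact blocks.} Consider the ideal process in which every block returns an independent exact draw from its target. Then $(X,Y_1,\dots,Y_N)$ has the law in Definition~\ref{def:stat}. Let $\mu(\beta)$ be the mean of $\ZKL$ under $\pi_{\beta,y}$. We have $\log w(y)=-\int_0^1\mu(\beta)\,d\beta$ and $\mu'(\beta)=-\mathrm{Var}_{\pi_{\beta,y}}(\ZKL)$. By \eqref{eq:variance}, the conditional bias and variance of $\log\hat w_j$ as an estimate of $\log w(Y_j)$ are both at most $C\Theta(Y_j)/k$ in absolute value. For $k\ge d+D$, it follows that
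\[
\E_1|\widehat Z_N(X)-Z_N(X)|\le\sum_{j=1}^N\E_1|\log\hat w_j-\log w(Y_j)|\le CN\sqrt{(d+D)/k}.
\]
With $k=\lceil CN^2(d+D)/\delta^4\rceil$, the error exceeds $\delta$ with probability at most $\delta/2$.

\emph{Accuracy of the blocks.} We use Theorem~1 of \citet{alpw}. If the Hessian of $-\log\pi$ lies between $\ell_1I$ and $\ell_2I$, with $\ell_1>0$, then random-walk Metropolis with proposal covariance $\sigma^2I$ has spectral gap at least $C^{-1}\ell_1\sigma^2e^{-2\ell_2d\sigma^2}$. Our lazy chains therefore have nonnegative spectrum and gap at least $1/(Cd)$.

Start a block for $\pi=\pi_{\beta,y}$ at $x$. Each step moves with probability at least $\frac14e^{-3/4}$. Indeed, the linear term of $\log\pi$ is favorable for half of the proposals of each length, and the quadratic loss has mean at most $\frac34$. The density of an accepted move to $x'$ is at most $(2\pi h/d)^{-d/2}\pi(x')/\pi(x)$, and $\pi(x)\ge(4\pi h)^{-d/2}e^{-\|x-x^*\|^2/h}$. The state after the first move thus has density at most $C(2d)^{d/2}e^{\|x-x^*\|^2/h}$ relative to $\pi$. Separating the case of no move in the first $s/2$ steps, the total variation distance of the output from $\pi$ is at most
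\[
Ce^{-s/C}+C(2d)^{d/2}\exp\Big(\frac{\|x-x^*\|^2}{h}-\frac{s}{Cd}\Big).
\]

In the ideal process, the moment bounds give $\E_1\|x-x^*\|^2\le Ch(d+D)$ at the start of each block. By Markov's inequality, $\|x-x^*\|^2/h\le CNk(d+D)/\delta$ holds for all blocks, except with probability $\delta/4$. Some $s\le(dDN/\delta)^C$ makes the total variation bound at most $\delta/(4Nk)$ for every such start. Coupling block by block, the actual and ideal processes coincide except with probability $\delta/2$. This proves (ii) and the bound on the cost.
\end{proof}

\end{document}
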